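\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\Cs}{\mathcal C}
\newcommand{\Rs}{\mathcal R}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Prune}{\mathrm{Prune}}
\newcommand{\sk}{\mathrm{skip}}

\title{Markovian Policies in Partially Observable Environments:\\
Approximation in Time Polylogarithmic in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
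Policy gradient methods for partially observable environments often search over Markovian policies, which act on the current observation and the time step. These methods can stop at poor local optima. We determine the cost of approximating the global optimum when the number $S$ of latent states is fixed. For a known episodic model with nonnegative rewards, we compute a policy that earns a $1-\epsilon$ fraction of the best Markovian return in time $N^{O(S^2)}\epsilon^{-O(S)}$, where $N$ is the bit length of the input. The horizon or discount factor is written in binary, so episodes may be exponentially long in $N$. Earlier schemes take time polynomial in the horizon itself. We make no observability, mixing, or coverage assumption. The analysis bounds the policy gradient by a polylogarithm of the horizon and uses this bound to show that few policy segments of each length need to be kept. Under the exponential time hypothesis, both exponents are optimal up to constant factors.
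\end{abstract}

\section{Introduction}

An agent in reinforcement learning rarely sees the full state of its environment. Partially observable Markov decision processes (POMDPs) model this situation, and planning in them with unrestricted memory is PSPACE-complete \citep{pt87}. A common response is to choose a simpler policy class and optimize over it by policy gradient (PG).

In fully observable environments, PG has global guarantees \citep{kl02,br19,akl21}. \citet{aya18} carry this line of analysis to episodic POMDPs. They use Markovian policies, with the time step encoded in the observation, in order to keep computation manageable. Their guarantees require either structural assumptions on the policy class, or a bounded distribution mismatch together with a small ``Bellman policy error''. This leaves open when a near-optimal Markovian policy can actually be found. For stationary policies under average reward, the corresponding question was posed by \citet{ala16}.

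\textbf{In this work}, we answer the episodic question for every fixed number $S$ of latent states. We give a fully polynomial-time approximation scheme (FPTAS) whose running time is polylogarithmic in the horizon $H$. Under the exponential time hypothesis (ETH), the best possible degree is $\Theta(S^2)$ in the input length and $\Theta(S)$ in $1/\epsilon$.

\paragraph{Motivation, setting, and earlier results.}
Table~\ref{tab} places the result among the known ones.

\begin{table}[t]
\centering\footnotesize
\caption{Approximating the best time-dependent Markovian policy of a known POMDP.}\label{tab}
\begin{tabular}{l|l|l}
\toprule
Latent states & Horizon & Complexity\\
\midrule
Unrestricted & No termination promise & Undecidable \citep{mhc03}\\
Unrestricted & Unary & NP-hard for any constant factor \citep{lgm01}\\
Fixed & Unary & FPTAS, for bounded alphabets \citep{mcz12}\\
Fixed & Binary, discounted, or random & FPTAS, of degree $\Theta(S^2)$ under ETH (this paper)\\
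\bottomrule
\end{tabular}
\end{table}

\textit{Short and long episodes}: A small model can have very long episodes. A discount factor or termination probability with $b$ bits can give an effective horizon of $2^b$, and a Markovian policy makes a separate decision for every time step and observation. Grid methods \citep{lov91} and the scheme of \citet{mcz12} work at a resolution that is inverse polynomial in $H$, because they allow errors to add over the steps. Their running time is a polynomial in $H$ whose degree grows with $S$. This is exponential in the input length, and we know of no earlier general guarantee that is subpolynomial in $H$.

\textit{Structured and general observations}: Other results restrict the observation process, for instance to observable \citep{gmr22}, decodable \citep{djs26}, or posterior-deterministic \citep{fgk26} models. They compete with history-dependent policies. We compete with Markovian policies and allow arbitrary kernels. \citet{cp22} give an exact integer program for this class, and evidence that it is often a good one.

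\textit{Trust regions and branching programs}: \citet{aya18} propose a clipping range that shrinks like the inverse of the episode length. Our starting point is that, with few latent states, the return is far less sensitive than this. The phenomenon is known in complexity theory as the coin theorem \citep{bv10,ste13}. In particular, a read-once branching program of width $w$ on $n$ uniform bits has first-level Fourier mass $O(\log n)^{w-2}$ \citep{svw14}; see \citet{chrt18} for higher levels. We need a version for arbitrary kernels that scales with the return, and we prove it by a different argument.

\medskip\noindent\textbf{Summary of contributions.}

$(i)$ We bound the total absolute advantage of every Markovian policy, relative to its return, by a product of $S$ logarithms (Thm.~\ref{thm:var} and Cor.~\ref{cor:grad}).

$(ii)$ We turn this local bound into a global statement. Any set of policy segments has a subset of polylogarithmic size that can replace it at all positions of an episode simultaneously (Thm.~\ref{thm:prune}).

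$(iii)$ We obtain an FPTAS for finite horizons in binary, for discounted problems, and for undiscounted problems with almost sure termination (Thm.~\ref{thm:fptas}). If the kernels change at every step, the running time is nearly linear in $H$ (Thm.~\ref{thm:alg}).

$(iv)$ We prove that both exponents are optimal under ETH, already with a single observation (Thm.~\ref{thm:lower}).

\section{Preliminaries}

A POMDP $M=\langle\X,\A,\Y,\mu,T,O,r,\gamma\rangle$ has finite sets of nonterminal latent states, actions, and observations. We write $S=|\X|$ and $\Y=\{1,\dots,Y\}$. A \emph{Markovian policy} $\pi$ is a sequence of kernels $\pi_h(a|y)$, one for each time step. An episode starts at $x_1\sim\mu$, and step $h$ runs as follows.
\begin{enumerate}
\item The agent observes $y_h\sim O(\cdot|x_h)$ and plays $a_h\sim\pi_h(\cdot|y_h)$.
\item It earns the reward $r_h=r(x_h,y_h,a_h)\in[0,1]$.
\item The state moves to $x'$ with probability $T(x'|x_h,a_h)$. With the remaining probability the episode terminates, and all later rewards are zero.
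\end{enumerate}
Replacing $T$ by $\gamma T$ turns discounting into termination, and we assume this has been done. The return and the optimal Markovian return are
\[
\eta(\pi)=\E_\pi\sum_{h=1}^H r_h,\qquad \eta^*=\sup_\pi\eta(\pi).
\]
An instance is \emph{episodic} if $H$ is finite, or if $H=\infty$ and every Markovian policy terminates almost surely. The second case includes all discounted problems. For finite $H$, the return is affine in each $\pi_h(\cdot|y)$ separately, so some deterministic policy is optimal.

The model is given by tables of rationals, of total bit length $|M|$. A finite $H$ is given in binary, and $N$ is the length of the whole instance. Accuracy parameters are reciprocals of integers greater than one.

A deterministic policy is the word $\pi_1(1)\cdots\pi_1(Y)\pi_2(1)\cdots$ over $\A$, which can be too long to print. We output it as a \emph{straight-line program}. This is a list of words, each defined as a letter, the empty word, or the concatenation of two earlier words. Any action $\pi_h(y)$ can be read from the program in polynomial time. After the word ends, the policy plays a fixed action.

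Distributions are row vectors, $\|\cdot\|$ is the maximum absolute row sum of a matrix, and $z_+=\max(z,0)$.

\section{Policy Gradient}

Under a Markovian policy, the latent states form a time-inhomogeneous Markov chain with few states at each time. In this section we bound how much a value function can move along such a chain.

\subsection{Variation of Value Functions}

A \emph{chain of width $k$ and length $m$} has state sets $X_0,\dots,X_m$ of size at most $k$, an initial law on $X_0$, and stochastic matrices $P_h$ from $X_h$ to $X_{h+1}$. A sequence of functions $V_h:X_h\to\mathbb R$ is \emph{superharmonic} if $V_h\ge P_hV_{h+1}$ for all $h<m$, and \emph{harmonic} if equality holds. Its upward variation is
\[
\Up(V)=\sum_{h<m}\E\big(V_{h+1}(x_{h+1})-V_h(x_h)\big)_+ .
\]
For harmonic $V$, the expected sum of the absolute increments is $2\,\Up(V)$. A related quantity, the weight of a branching program, was introduced by \citet{brry14}.

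\begin{theorem}[Variation bound]\label{thm:var}
Let $k,n\ge2$ and $0<\kappa<1$. If $V$ is superharmonic with values in $[0,1]$ on a chain of width $k$ and length at most $n$, then
\[
\Up(V)\le \ln(1/\kappa)\,(2+2\ln n)^{k-2}\;\E V_0(x_0)+n^2\kappa .
\]
\end{theorem}
The proof is in Subsection~\ref{pf:var}. It subtracts the smallest value at each time and reweights the chain by what remains. This Doob transform removes one state, and the negative logarithm of the remaining value is superharmonic for the new chain. Each state therefore costs one logarithm.

\subsection{Advantage and Gradient Bounds}

Let $V_h(x)$ be the expected reward of $\pi$ from step $h$ onward, given $x_h=x$. Define the latent advantage
\[
A_h=r_h+\sum_{x'}T(x'|x_h,a_h)V_{h+1}(x')-V_h(x_h),
\]
with $A_h=0$ after termination.

\begin{corollary}\label{cor:grad}
Let $2\le H<\infty$. Every Markovian policy with return $\eta>0$ satisfies
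\[
\sum_{h=1}^H\E|A_h|\le\Gamma\eta,\qquad \Gamma=4+2\ln(H^3/\eta)\,(2+2\ln H)^{S-1}.
\]
For the softmax policy $\pi_h(a|y)\propto\exp(\theta_{h,y,a})$, it follows that $\|\nabla_\theta\ln\eta\|_1\le2\Gamma$.
\end{corollary}
The proof is in Subsection~\ref{pf:grad}. For fixed $S$, and as long as the return stays above $1/H$, all $HY|\A|$ parameters can move by order $(\ln H)^{-S}$ at once while the return changes by only a constant factor.

\section{Global Policy Optimization}

Cor.~\ref{cor:grad} alone does not give an efficient search, since the policy space has dimension proportional to $H$. We instead build policies from segments whose length doubles at each stage, and keep only a few segments of each length.

\subsection{Policies as Matrix Products}

Fix a distribution $\mu$ on $k$ states and a vector $v\in[0,1]^k$. For finite sets $\Cs_j$ of $k\times k$ stochastic matrices, let
\[
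\val(\Cs_1,\dots,\Cs_m)=\max\{\mu P_1\cdots P_mv:\ P_j\in\Cs_j\}.
\]
We put planning with a finite horizon in this form. To avoid listing all $|\A|^Y$ decision rules, we process the observations one at a time. \citet{acss24} use a related reduction for stationary policies.

Take $k=2S+2$ states: a waiting copy $x$ and a moved copy $\bar x$ of each latent state, and two absorbing states \emph{win} and \emph{lose}. Put $\mu$ on the waiting copies and let $v$ be the indicator of win. Set
\[
\vartheta=\frac{\epsilon}{2H},\qquad o(y|x)=\frac{O(y|x)}{\sum_{y'\ge y}O(y'|x)},
\]
with $0/0=1$. The matrix $P_{y,a}$ fixes every state that is not waiting. A waiting state $x$ stays in place with probability $1-o(y|x)$. Otherwise it goes to win with probability $\vartheta r(x,y,a)$, to $\bar x'$ with probability $(1-\vartheta)T(x'|x,a)$, and to lose with the remaining probability. The matrix $J$ sends each $\bar x$ to $x$ and fixes the other states.

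In a pass through $y=1,\dots,Y$, the state $x$ stops waiting at position $y$ with probability exactly $O(y|x)$. Hence, for deterministic $\pi$,
\begin{equation}\label{eq:red}
\mu\prod_{h=1}^H\big(P_{1,\pi_h(1)}\cdots P_{Y,\pi_h(Y)}J\big)v
=\vartheta\sum_{h=1}^H(1-\vartheta)^{h-1}\E_\pi r_h
\in\Big[\big(1-\tfrac\epsilon2\big)\vartheta\eta(\pi),\ \vartheta\eta(\pi)\Big].
\end{equation}
Each time step is thus the sequence of sets $\{P_{y,a}:a\in\A\}$, $y=1,\dots,Y$, followed by $\{J\}$. We pad each time step with copies of $\{I\}$ until its length is a power of two. We then append time steps made only of copies of $\{I\}$ until their number is a power of two. The result is a sequence $\Cs_1,\dots,\Cs_n$ with $2\le n=2^\ell\le4HY$.

\subsection{Construction of the Trust Regions}

Fix $\kappa=2^{-L}$ for an integer $L\ge1$, and fix $\delta>0$ with $1/\delta$ an integer. For a stochastic matrix $P$, obtain $[P]$ by rounding the entries outside the last column down to multiples of $\kappa$ and adding the deficit to the last column. Then $[P]$ is stochastic, its entries are multiples of $\kappa$, and $\|[P]-P\|\le2k\kappa$.

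\begin{definition}[Region]
A region is a set of stochastic matrices specified by requiring, for each entry, either that it is zero or that it lies in a given interval $[2^{-i},2^{-i+1})$ with $i\in\{0,\dots,L\}$.
\end{definition}
There are at most $(L+2)^{k^2}$ regions. They are convex, and each rounded matrix lies in one of them. Any three matrices $P,P',Q$ in the same region satisfy
\begin{equation}\label{eq:region}
|P(x,x')-P'(x,x')|\le Q(x,x')\qquad\text{for all }x,x'.
\end{equation}

The derivative of a product with respect to one factor is a linear function $P\mapsto dP\alpha$, where $d$ is the incoming state distribution and $\alpha$ is the outgoing value vector. We discretize these pairs with the floating-point grid
\[
G=\{i2^{-j}:\ i\in\{0,\dots,2/\delta\},\ j\in\{0,\dots,L\}\}\cap[0,1].
\]
A \emph{test} is a pair $(\hat d,\hat\alpha)$ with $\hat d\in G^k$, where the sorted entries of $\hat\alpha\in\mathbb R^k$ start at zero and have consecutive differences in $G$. Discretizing the differences keeps small advantages accurate in relative terms.

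\begin{definition}[Pruning]
Let $\Cs$ be a finite set of rounded matrices. For each region that meets $\Cs$ and each test $(\hat d,\hat\alpha)$, select one maximizer of $\hat dP\hat\alpha$ among the members of $\Cs$ in that region. The set of selected matrices is $\Prune(\Cs)$.
\end{definition}
Keeping one maximizer per direction is familiar from point-based planning \citep{pgt06} and geometric kernels \citep{ahv04}. The size of a pruned set is at most
\begin{equation}\label{eq:size}
K=(L+2)^{k^2}\,k!\,\big(3(L+1)/\delta\big)^{2k}.
\end{equation}

\begin{theorem}[Simultaneous pruning]\label{thm:prune}
Let $k\ge2$, $n=2^\ell\ge2$, and $B=L(2+2\ell)^{k-2}$, and suppose that $4\delta B\le1$. For any $m\le n$ nonempty sets $\Cs_1,\dots,\Cs_m$ of rounded matrices,
\[
\val\big(\Prune(\Cs_1),\dots,\Prune(\Cs_m)\big)\ge(1-4\delta B)\,\val(\Cs_1,\dots,\Cs_m)-3kn^2\kappa .
\]
\end{theorem}
The proof is in Subsection~\ref{pf:prune}. The relative loss is $4\delta B$, where a step-by-step analysis would give order $\delta n$. The proof starts at an optimal product and gradually replaces every factor by retained matrices, chosen according to the current gradient. Thm.~\ref{thm:var} bounds the rate of loss along the whole path. This interpolation follows the pattern of conservative policy iteration \citep{kl02} and continuous greedy \citep{ccpv11}.

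\subsection{Policy Optimization by Doubling}

\begin{algorithm}[t]
\caption{Policy optimization by doubling}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $M$, a finite horizon $H$, relative error $\epsilon$, additive error $\zeta$.
\STATE Set $L=\lceil\log_2(9kn^3/(\vartheta\zeta))\rceil$, $B=L(2+2\ell)^{k-2}$, and $\delta=\epsilon/(8B(\ell+1))$.
\STATE View $\Cs_1,\dots,\Cs_n$ as the leaves of a complete binary tree. Nodes with the same leaf sequence share one computation.
\STATE At the leaf $j$, set $\Rs_j=\Prune(\{[P]:P\in\Cs_j\})$.
\FOR{height $=1,\dots,\ell$}
\STATE At a node $u$ with children $u',u''$, set $\Rs_u=\Prune(\{[PP']:P\in\Rs_{u'},\,P'\in\Rs_{u''}\})$.
\STATE With each retained matrix, store one pair that produced it.
\ENDFOR
\STATE Choose $P\in\Rs_{\rm root}$ maximizing $\mu Pv$.
\STATE Return its straight-line program $\pi$ and $\hat\eta=(\mu Pv-4kn\kappa)_+/\vartheta$.
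\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} prunes once at each height of a binary tree. It never writes out the tree, because each height has few distinct nodes.

\begin{theorem}[Guarantee for Alg.~\ref{alg}]\label{thm:alg}
Let $\Lambda=\log_2(SHY/(\epsilon\zeta))$. Alg.~\ref{alg} returns a deterministic Markovian policy $\pi$ and a number $\hat\eta$ with
\[
(1-\epsilon)\eta^*-\zeta\le\hat\eta\le\eta(\pi),
\]
using $|M|^{O(1)}\Lambda^{O(S^2)}\epsilon^{-O(S)}$ bit operations. If $T$, $O$, and $r$ depend on the time step, and $|M|$ bounds the description of one step, the same holds with an extra factor $H$ in the running time.
\end{theorem}
The proof is in Subsection~\ref{pf:alg}. Since $H$ and $1/\zeta$ enter only through logarithms, we can remove both the additive error and the need for a given horizon.

\begin{theorem}[Main theorem]\label{thm:fptas}
There is an absolute constant $C$ such that the following holds for every fixed $S$. Given $\epsilon$ and an episodic instance of length $N$ with $S$ latent states, a deterministic algorithm computes a Markovian policy $\pi$ and a number $\hat\eta$ with
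\[
(1-\epsilon)\eta^*\le\hat\eta\le\eta(\pi)
\]
in time $O\big(N^{CS^2}\epsilon^{-CS}\big)$. The numbers of actions and observations are unrestricted.
\end{theorem}
The proof is in Subsection~\ref{pf:fptas}.

\begin{remark}[Policies with memory]
A time-dependent controller with a memory $z\in\{1,\dots,m\}$ is a Markovian policy of the POMDP with states $(x,z)$, observations $(y,z)$, and actions $(a,z')$. Thms.~\ref{thm:alg} and~\ref{thm:fptas} apply to this POMDP, with $Sm$ states, whenever it is episodic. They optimize the memory updates together with the actions. When $Y=1$, every policy that uses only past actions and observations is a mixture of Markovian ones. Thm.~\ref{thm:fptas} therefore also approximates the unrestricted optimum of discounted unobservable MDPs.
\end{remark}

\section{Optimality of the Exponents}

We use ETH in the form given by the sparsification lemma \citep{ipz01}: for some $c_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$.

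\begin{theorem}[Matching lower bounds]\label{thm:lower}
Assume ETH. There are constants $c>0$ and $S_0$ such that the following holds for every fixed $S\ge S_0$, on instances with $S$ latent states and one observation.
\begin{enumerate}
\item No algorithm computes a number in $[0.9\,\eta^*,\eta^*]$ in time $O(N^{cS^2})$. This holds both for finite horizons and for discounted infinite horizons.
\item For every constant $C'$, no algorithm computes a number in $[(1-\epsilon)\eta^*,\eta^*]$ in time $O(N^{C'}\epsilon^{-cS})$, even if $H$ is written in unary.
\end{enumerate}
\end{theorem}
The proof is in Subsection~\ref{pf:lower}. The two factors of $S$ in the first bound have different sources. One group of $\Theta(S)$ states checks a witness for a formula with $m$ clauses, with a gap of $2^{-O(m/S)}$. It uses a variant of the equality test of \citet{fre81}. A second group evaluates an AND--OR formula of depth $\Theta(S)$, of the kind used to approximate majority \citep{ow07,ama09}. This raises the gap to a constant with $\log H=2^{O(m/S^2)}$, up to factors polynomial in $m$. The environment has no clock, so the agent must supply the shape of the formula. A hidden sign ensures that no shape helps when there is no witness.

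\section{Conclusion}

For a fixed number of latent states, a near-optimal Markovian policy of an episodic POMDP can be computed in polynomial time, however long the episodes are. Under ETH, we identified the degree of the polynomial up to a constant factor. The algorithm relies on the fact that the return is only polylogarithmically sensitive to relative changes made at all time steps together.

The result concerns known models, and the constants in its exponents are too large for direct use. It does not say that plain gradient ascent reaches the global optimum. Our lower bounds also apply to history-dependent policies, since the hard instances reveal nothing before termination. We have not proved a corresponding upper bound for that class, and leave it open.

\appendix
\section{Appendix}

\subsection{Proof of Thm.~\ref{thm:var}}\label{pf:var}

Fix $n$, and put $\Down(V)=\sum_{h<m}\E(V_h(x_h)-V_{h+1}(x_{h+1}))_+$. Let $D_k$ be the supremum of $\Down(V)$ over all $[0,1]$-valued superharmonic $V$ on chains of width $k$ and length $m\le n$. For width one, $V$ is a nonincreasing sequence of numbers, so $D_1\le1$. Now let $k\ge2$ and $\lambda=\ln(1/\kappa)$.

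\paragraph{Step 1: harmonic functions.}
We show that every harmonic $V$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:harm}
\Up(V)\le\lambda D_{k-1}\,\E V_0+n\kappa .
\end{equation}
Let $b_h=\min_{X_h}V_h$, $U_h=V_h-b_h$, and $\iota_h=b_h-b_{h+1}$. Harmonicity gives $\iota_h\ge0$ and
\[
\bar U_h:=P_hU_{h+1}=U_h+\iota_h\ge U_h .
\]
Where $\bar U_h(x)>0$, define
\[
P_h^*(x,x')=P_h(x,x')\,U_{h+1}(x')/\bar U_h(x),
\]
and let the other rows be zero. Each nonzero row is a distribution on $X^+_{h+1}=\{U_{h+1}>0\}$, a set of at most $k-1$ states. For $h<m$, every state of $X_h^+$ has a nonzero row. Thus each pair $(t,x)$ with $\bar U_t(x)>0$ starts a chain of width $k-1$, with kernels $P^*_h$ and state sets $\{x\},X^+_{t+1},\dots,X^+_m$.

Let $\varphi(z)=\min(\ln z,\lambda)$, with $\varphi(\infty)=\lambda$, and put $W_h=\varphi(1/U_h)\in[0,\lambda]$. Whenever $\bar U_h(x)>0$,
\[
\sum_{x'\in X^+_{h+1}}\frac{P^*_h(x,x')}{U_{h+1}(x')}\le\frac1{\bar U_h(x)}\le\frac1{U_h(x)} .
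\]
Since $\varphi$ is concave and nondecreasing, Jensen's inequality shows that $W$ is superharmonic on each of the new chains. On each of them, therefore,
\begin{equation}\label{eq:W}
\Down(W)\le\lambda D_{k-1}.
\end{equation}

Next, for all $x\in X_h$ and $x'\in X_{h+1}$,
\begin{equation}\label{eq:point}
\big(V_{h+1}(x')-V_h(x)\big)_+\le\big(U_{h+1}(x')-U_h(x)\big)_+\le\kappa+U_{h+1}(x')\big(W_h(x)-W_{h+1}(x')\big)_+ .
\end{equation}
The first inequality holds because $\iota_h\ge0$. For the second, let $u=\max(U_h(x),\kappa)\le U_h(x)+\kappa$ and $u'=U_{h+1}(x')$. If $u'\le u$, the middle term is at most $\kappa$. If $u'>u$, then $W_h(x)-W_{h+1}(x')=\ln(u'/u)$, and $u'\ln(u'/u)\ge u'-u$.

Let $d_h$ be the law of $x_h$ in the original chain, and put $\nu_h(x)=d_h(x)\bar U_h(x)$. Then
\begin{equation}\label{eq:flow}
\nu_h(x)P_h^*(x,x')=d_h(x)P_h(x,x')U_{h+1}(x').
\end{equation}
Taking expectations in \eqref{eq:point} gives
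\begin{equation}\label{eq:up}
\Up(V)\le n\kappa+\sum_{h<m}\sum_{x,x'}\nu_h(x)P^*_h(x,x')\big(W_h(x)-W_{h+1}(x')\big)_+ .
\end{equation}
Summing \eqref{eq:flow} over $x$ gives $\nu_{h+1}=\nu_hP_h^*+\iota_{h+1}d_{h+1}$ for $h+1<m$. Hence
\[
\nu_h=\sum_{t\le h}\sigma_tP^*_t\cdots P^*_{h-1},\qquad\text{where }\sigma_0=\nu_0\text{ and }\sigma_t=\iota_td_t\text{ for }t\ge1 .
\]
Each $\sigma_t$ is supported where $\bar U_t>0$. The total mass of $\sigma_0,\dots,\sigma_{m-1}$ is
\[
\E V_0-b_1+\sum_{t=1}^{m-1}\iota_t=\E V_0-b_m\le\E V_0 .
\]
The double sum in \eqref{eq:up} equals the sum, over $(t,x)$, of $\sigma_t(x)$ times $\Down(W)$ on the chain started at $(t,x)$. So \eqref{eq:W} proves \eqref{eq:harm}.

\paragraph{Step 2: superharmonic functions.}
Let $g_t=V_t-P_tV_{t+1}$ for $t<m$, and $g_m=V_m$. These functions take values in $[0,1]$. For $h\le t$, put $V^t_h=P_h\cdots P_{t-1}g_t$. Then $V^t$ is harmonic on the chain stopped at time $t$, and $V_h=\sum_{t\ge h}V_h^t$. Since $g_h\ge0$,
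\[
V_{h+1}(x')-V_h(x)\le\sum_{t>h}\big(V^t_{h+1}(x')-V^t_h(x)\big).
\]
Thus $\Up(V)\le\sum_{t=1}^m\Up(V^t)$. By \eqref{eq:harm} and $\sum_t\E V_0^t\le\E V_0$,
\begin{equation}\label{eq:super}
\Up(V)\le\lambda D_{k-1}\,\E V_0+n^2\kappa .
\end{equation}

\paragraph{Step 3: the recursion.}
We have $\Down(V)=\Up(V)+\E V_0-\E V_m\le\Up(V)+1$. Applying \eqref{eq:super} with $\kappa=n^{-2}$ gives $D_k\le2+2D_{k-1}\ln n$. By induction, $D_k\le(2+2\ln n)^{k-1}$. Substituting this bound for $D_{k-1}$ in \eqref{eq:super}, with the original $\kappa$, proves the theorem. \qed

\subsection{Proof of Cor.~\ref{cor:grad}}\label{pf:grad}

Add a terminal state of value zero. The latent chain then has width $S+1$ and length $H$, and $V/H$ is superharmonic with values in $[0,1]$. Thm.~\ref{thm:var} with $\kappa=\eta/H^3<1$ gives
\[
\Up(V)\le\eta\ln(H^3/\eta)(2+2\ln H)^{S-1}+\eta .
\]
Since $\E A_h=0$, we have $\E|A_h|=2\E(A_h)_+$. By Jensen's inequality,
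\[
\E(A_h)_+\le\E r_h+\E\big(V_{h+1}(x_{h+1})-V_h(x_h)\big)_+ .
\]
Summing over $h$ proves the first claim. The policy gradient identity gives $\nabla_\theta\eta=\sum_h\E[A_h\nabla_\theta\ln\pi_h(a_h|y_h)]$. Each softmax score has $\ell_1$ norm at most $2$, which proves the second claim. \qed

\subsection{Proof of Thm.~\ref{thm:prune}}\label{pf:prune}

For $z\in[0,1]$, let $\hat z$ be the largest point of $G$ that is at most $z$. Then
\begin{equation}\label{eq:grid}
0\le z-\hat z\le\delta z+\kappa .
\end{equation}
Indeed, take the largest $j\le L$ with $z2^j\le2/\delta$. Then $z-\hat z<2^{-j}$. Either $j=L$, or maximality gives $2^{-j}<\delta z$.

\begin{lemma}\label{lem:one}
Let $P\in\Cs$, let $Q$ be a stochastic matrix in the region of $P$, let $d$ be a distribution, and let $\alpha\in[0,1]^k$. Some $P'\in\Prune(\Cs)$ in the same region satisfies
\[
d(P-P')\alpha\le2\delta\sum_{x,x'}d(x)Q(x,x')\,\big|\alpha(x')-(Q\alpha)(x)\big|+2k\kappa .
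\]
\end{lemma}
\begin{proof}
Round the entries of $d$ down to $G$ to obtain $\hat d$. Sort $\alpha$, round its consecutive differences down to $G$, and accumulate them from zero in the same order to obtain $\hat\alpha$. Let $P'$ be the matrix selected for this test in the region of $P$, and put $\Delta=P-P'$. Then $\hat d\Delta\hat\alpha\le0$.

For each $x$, choose a state $z_x$ such that $\alpha(z_x)$ is a median of $\alpha$ under $Q(x,\cdot)$. Write $u=\alpha(x')-\alpha(z_x)$ and $\hat u=\hat\alpha(x')-\hat\alpha(z_x)$, as functions of $(x,x')$. Up to a common sign, $u$ is a sum of fewer than $k$ consecutive differences and $\hat u$ is the sum of their roundings. By \eqref{eq:grid},
\[
|\hat u|\le|u|\le1\qquad\text{and}\qquad|u-\hat u|\le\delta|u|+k\kappa .
\]
It follows that
\[
|d(x)u-\hat d(x)\hat u|\le d(x)|u-\hat u|+\big(d(x)-\hat d(x)\big)|\hat u|\le2\delta d(x)|u|+k\kappa\,d(x)+\kappa .
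\]
The rows of $\Delta$ sum to zero, and $|\Delta|\le Q$ entrywise by \eqref{eq:region}. Therefore
\[
d\Delta\alpha\le d\Delta\alpha-\hat d\Delta\hat\alpha=\sum_{x,x'}\Delta(x,x')\big(d(x)u-\hat d(x)\hat u\big)\le2\delta\sum_{x,x'}d(x)Q(x,x')|u|+2k\kappa .
\]
A median minimizes the mean absolute deviation, so replacing $\alpha(z_x)$ by $(Q\alpha)(x)$ cannot decrease the last sum.
\end{proof}

Let $P_1,\dots,P_m$ attain $\val(\Cs_1,\dots,\Cs_m)$, and take an integer $R\ge2n$. For $t=0,\dots,R-1$ in turn, we choose matrices $P_j^t\in\Prune(\Cs_j)$ in the region of $P_j$. Given the choices before round $t$, define
\[
Q^t_j=\Big(1-\frac tR\Big)P_j+\frac1R\sum_{s<t}P_j^s,\qquad f_t=\mu Q_1^t\cdots Q_m^tv .
\]
By convexity, $Q_j^t$ lies in the region of $P_j$. In round $t$, put $d_j=\mu Q^t_1\cdots Q^t_j$ and $\alpha_j=Q^t_{j+1}\cdots Q^t_mv$. Choose $P^t_j$ by applying Lem.~\ref{lem:one} to $(P_j,Q^t_j,d_{j-1},\alpha_j)$.

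The sequence $\alpha$ is harmonic for the chain with kernels $Q_j^t$, and its initial mean is $f_t$. Thm.~\ref{thm:var} gives $\Up(\alpha)\le Bf_t+n^2\kappa$. Summing the lemma over $j$ and using $4\delta\le1$, we get
\[
\sum_jd_{j-1}(P_j-P_j^t)\alpha_j\le4\delta\,\Up(\alpha)+2kn\kappa\le4\delta Bf_t+3kn^2\kappa .
\]
Each difference $Q^{t+1}_j-Q^t_j=(P^t_j-P_j)/R$ has norm at most $2/R$. Expand $f_{t+1}$ in these differences. The terms of order two and higher contribute at most $(1+2/R)^m-1-2m/R\le4n^2/R^2$ in absolute value. Hence
\[
f_{t+1}\ge\Big(1-\frac{4\delta B}R\Big)f_t-\frac{3kn^2\kappa}R-\frac{4n^2}{R^2}.
\]
Iterating and using Bernoulli's inequality gives
\[
f_R\ge(1-4\delta B)f_0-3kn^2\kappa-4n^2/R .
\]
Each $Q^R_j$ is an average of members of $\Prune(\Cs_j)$. By multilinearity, $f_R$ is at most the value of the pruned sets. Letting $R\to\infty$ proves the theorem. \qed

\subsection{Proof of Thm.~\ref{thm:alg}}\label{pf:alg}

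\paragraph{Accuracy.}
Let $F_{-1}=\val(\Cs_1,\dots,\Cs_n)$. Let $F_i$ be the value of the sequence of sets $\Rs_u$ at height $i$, read from left to right. Merging adjacent factors leaves the value unchanged, and rounding at most $n$ factors changes it by at most $2kn\kappa$. So Thm.~\ref{thm:prune} gives
\[
F_i\ge(1-4\delta B)F_{i-1}-5kn^2\kappa\qquad(0\le i\le\ell).
\]
Since $4\delta B(\ell+1)=\epsilon/2$ and $\ell+1\le n$, we obtain $F_\ell\ge(1-\epsilon/2)F_{-1}-5kn^3\kappa$. By \eqref{eq:red} and the choice of $L$,
\[
\vartheta\hat\eta\ge F_\ell-4kn\kappa\ge(1-\epsilon/2)^2\vartheta\eta^*-9kn^3\kappa\ge\vartheta\big((1-\epsilon)\eta^*-\zeta\big).
\]
The chosen root matrix arises from the exact product for $\pi$ through fewer than $2n$ roundings, one at each node. Stochastic matrices have norm one, so the two differ by at most $4kn\kappa$ in norm. Now \eqref{eq:red} gives $\hat\eta\le\eta(\pi)$.

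\paragraph{Running time.}
Both $L$ and $\ell$ are $O(\Lambda)$, and $\Lambda\ge2$. Thus $1/\delta=\Lambda^{O(S)}/\epsilon$, and \eqref{eq:size} gives $K=\Lambda^{O(S^2)}\epsilon^{-O(S)}$. A leaf has at most $|\A|$ candidates and an internal node has at most $K^2$. Each candidate is evaluated on at most $K$ tests. After the first rounding, all numbers have $O(L+\log k)$ bits.

At heights where a node lies within one time step, there are $O(Y)$ distinct nodes. At every greater height there are at most three: a node made of original time steps, a node made of padding, and the node that contains both. This proves the time bound. The stored pairs form the straight-line program, with $I$ and $J$ contributing empty words. For time-dependent kernels, process all $O(HY)$ nodes separately. \qed

\subsection{Proof of Thm.~\ref{thm:fptas}}\label{pf:fptas}

Let $\rho=2^{-O(N)}$ be a power of two that bounds from below every positive entry of $\mu,T,O,r$ and every positive termination probability. Suppose $\eta^*>0$. Then some latent path of positive probability reaches a positive reward within the horizon. A shortest such path repeats no state. Playing its actions regardless of the observations shows that
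\[
\eta^*\ge\rho^{S+2}.
\]
Put $\zeta=\epsilon\rho^{S+2}/4$. For finite $H$, run Alg.~\ref{alg} with the errors $\epsilon/2$ and $\zeta$. This gives the required accuracy if $\eta^*>0$. If $\eta^*=0$, it returns $\hat\eta=0$.

Now let $H=\infty$. Call a state reachable if some policy visits it with positive probability. We claim that from every reachable $x$, every sequence of $2^S$ deterministic decision rules terminates with positive probability.

Suppose some sequence does not. The successive supports of the latent state are subsets of $\X$, so two of them coincide. The next support, and whether termination is possible, depend only on the current support and decision rule. Repeating forever the rules between the two equal supports therefore never terminates from $x$. Preceding this by actions that reach $x$ contradicts the episodic assumption.

A terminating path of at most $2^S$ steps has probability at least $\lambda=\rho^{2^{S+1}}$. By averaging, the termination probability is also at least $\lambda$ for randomized rules. Under any Markovian policy, the expected reward after $j2^S$ steps is thus at most $2^S(1-\lambda)^j/\lambda$. This is at most $\zeta$ for $j=\lambda^{-1}\lceil\log_2(2^S/(\lambda\zeta))\rceil$.

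Run Alg.~\ref{alg} with the horizon $j2^S$ and the errors $\epsilon/2$ and $\zeta$. Rewards are nonnegative, so $\hat\eta\le\eta(\pi)$ also for the infinite horizon. If $\eta^*>0$, then
\[
\hat\eta\ge(1-\epsilon/2)(\eta^*-\zeta)-\zeta\ge(1-\epsilon)\eta^* .
\]

In both cases $\Lambda=O(2^SN+\log(1/\epsilon))$. For fixed $S$, every fixed power of $\log(1/\epsilon)$ is $O(1/\epsilon)$. The time bound now follows from Thm.~\ref{thm:alg}. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}\label{pf:lower}

Let $S\ge56$ and $q=\lfloor(S-3)/6\rfloor$, so that $q\ge S/7$. We build a POMDP with one observation and $6q+3$ states, and add unreachable states to reach $S$. Below, $\mathrm{poly}(m)$ may depend on $S$.

\paragraph{Step 1: exact cover.}
We start with a standard reduction. Given a 3-CNF formula with $m$ clauses, take one element for each variable, each clause, and each occurrence of a literal. For each variable and truth value, form the set consisting of the variable and the occurrences that this value makes false. For each clause and each nonempty subset of its occurrences, form the set consisting of the clause and that subset.

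An exact cover picks one value per variable, and must cover each clause together with exactly its true occurrences. So an exact cover exists if and only if the formula is satisfiable. There are $E\le7m$ elements and at most $13m$ sets.

Split the elements into $q-1$ blocks of size at most $b=\lceil E/(q-1)\rceil$. Within each block, give the elements the weights $1,2,4,\dots$. For a set $a$ and $i<q$, let $w_i(a)$ be the weight of $a$ in block $i$, and let $t_i$ be the total weight of the block. Put $w_q(a)=|a|$ and $t_q=E$. For a word $u$ whose letters are sets, let $z_i(u)$ be the sum of $w_i$ over its letters. The word may be empty and may repeat letters.

We claim that $z(u)=t$ if and only if $u$ covers every element exactly once. One direction is clear. For the other, a representation of $2^j-1$ as a sum of powers of two has at least $j$ terms, with equality only for the binary expansion. Indeed, merging equal powers lowers the number of terms and ends at that expansion. The equation $z_q=E$ forces equality in every block.

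\paragraph{Step 2: two checks of a word.}
Put $Z=2^bE$, $\beta=1/(128qZ^2)$, and $\tau_i=e^{-t_i/Z}\in[1/e,1]$. A \emph{check} with a given sign enters one of the checker states of that sign, and fails at once with the remaining probability. On each letter, it either survives in the same state or fails. The probabilities are as follows.
\begin{center}
\begin{tabular}{l|c|c}
\toprule
Checker state & Entry & Survival on the letter $a$\\
\midrule
$(+,i)$, $1\le i\le q$ & $\tau_i/(2q)$ & $e^{-w_i(a)/Z}$\\
$(-,i)$, $1\le i\le q$ & $(1-\beta)/(4q)$ & $e^{-2w_i(a)/Z}$\\
$(-,0)$ & $(1-\beta)\sum_i\tau_i^2/(4q)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
With $\xi_i=e^{-z_i(u)/Z}$, the probabilities of surviving the word $u$ are
\[
p_+(u)=\frac1{2q}\sum_i\xi_i\tau_i,\qquad p_-(u)=\frac{1-\beta}{4q}\sum_i(\xi_i^2+\tau_i^2).
\]
If $z(u)\ne t$, then some $i$ has $|\xi_i-\tau_i|\ge\tau_i(1-e^{-1/Z})\ge1/(2eZ)$. In this case
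\[
p_-(u)-p_+(u)\ge\frac1{4q}\sum_i(\xi_i-\tau_i)^2-\frac\beta2\ge\frac1{120qZ^2}-\frac\beta2>0 .
\]
If $z(u)=t$, then $p_+(u)\in[1/15,1/2]$ and $p_-(u)=(1-\beta)p_+(u)$.

Replace each number in the table by a dyadic rational in $[0,1]$ within distance $\beta/(100(q+1)(E+1))$. Round downward for the sign $+$ and upward for the sign $-$. This needs $\mathrm{poly}(m)$ bits and time, and the entry probabilities of each sign still sum to less than one. An exact cover has at most $E$ letters, so its two survival probabilities change by at most $\beta/100$. With $g=\beta/32$, the rounded checks have the following properties.
\begin{itemize}
\item If the formula is unsatisfiable, then $p_+(u)\le p_-(u)$ for every word $u$.
\item If it is satisfiable, then some $u$ of length at most $E$ has $p_-(u)\in[1/16,1/2]$ and $p_+(u)\ge p_-(u)+g$.
\end{itemize}

\paragraph{Step 3: the POMDP.}
For each sign, add the states $\sk_0,\dots,\sk_{2q}$. This gives $(2q+1)+2(2q+1)=6q+3$ states. Each state carries a bit. Checker states have bit $1$. The state $\sk_j$ has bit $\chi_j$, where $\chi_j=1$ for even $j\ge2$ and $\chi_j=0$ otherwise. A check that fails moves to $\sk_0$.

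At the start, a sign is drawn uniformly and a check with that sign begins. The sign never changes. The actions are the sets, the separators $\#_1,\dots,\#_{2q}$, and \emph{stop}.
\begin{itemize}
\item A set acts on checker states as in Step 2 and fixes the skip states.
\item The separator $\#_i$ fixes $\sk_j$ for $j\ge i$. Any other state moves to $\sk_i$ if its bit is $\chi_i$, and begins a fresh check otherwise.
\item The action stop ends the episode. It pays $1$ if the sign is $+$ and the bit is $1$, or if the sign is $-$ and the bit is $0$. All other rewards are zero.
\end{itemize}
For a word $u$ without stop, let $\phi_\pm(u)$ be the probability that the bit is $1$ after reading $u$ from a fresh check with the given sign. Playing $u$ and then stop, within the horizon, has return
\begin{equation}\label{eq:ret}
\tfrac12+\tfrac12\big(\phi_+(u)-\phi_-(u)\big).
\end{equation}

Say that $u$ has level $j$ if it contains no separator with index above $j$. At level $0$ we have $\phi_\pm=p_\pm$. A word of level $j\ge1$ splits uniquely as $u_1\#_ju_2\#_j\cdots\#_ju_s$, where the $u_i$ have level $j-1$ and may be empty.

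Reading $u_i$ from a fresh check never leads to a skip state of index $j$ or more. If $u_i$ ends with the bit $\chi_j$ and $i<s$, the chain enters $\sk_j$ and stays there to the end of $u$. If it ends with the other bit, $u_{i+1}$ is read from a fresh check. So the final bit differs from $\chi_j$ exactly when this is true after every $u_i$. Therefore
\begin{equation}\label{eq:gates}
\phi_\pm(u)=\prod_i\phi_\pm(u_i)\quad(j\text{ odd}),\qquad
\phi_\pm(u)=1-\prod_i\big(1-\phi_\pm(u_i)\big)\quad(j\text{ even}).
\end{equation}
Both expressions are nondecreasing in their arguments. If the formula is unsatisfiable, induction gives $\phi_+(u)\le\phi_-(u)$ for all $u$. Every policy is a mixture of action sequences, and a sequence that does not stop in time earns zero. By \eqref{eq:ret}, $\eta^*\le1/2$ for every horizon and every discount factor.

\paragraph{Step 4: amplification.}
Suppose that the formula is satisfiable, and let $f=\lceil8g^{-1/q}\rceil$. Take a word of level $2j<2q$ with $\phi_-=p\in[1/16,1/2]$ and $\phi_+=p'\ge p+g'$, where $g'>0$. Join $f$ copies of it by $\#_{2j+1}$. Then join $R=\lfloor1/(2p^f)\rfloor$ copies of the result by $\#_{2j+2}$.

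We have $Rp^f\in[1/4,1/2]$. By \eqref{eq:gates}, the new word has
\[
\phi_-=1-(1-p^f)^R\in[1-e^{-1/4},\,1/2]\subset[1/16,\,1/2].
\]
Since $p\le1/2$, we have $(p')^f\ge p^f(1+2fg')$, and so $1-(p')^f\le(1-p^f)e^{-2fg'p^f}$. Raising this to the power $R$ gives $1-\phi_+\le(1-\phi_-)e^{-fg'/2}$. Hence
\[
\phi_+-\phi_-\ge\tfrac12\big(1-e^{-fg'/2}\big)\ge\min\big(fg'/8,\ 1/4\big).
\]
Start from an exact cover and repeat this construction $q$ times. As $f\ge8$ and $g(f/8)^q\ge1$, the final gap is at least $1/4$. Each round multiplies the length plus one by $fR\le32^f$. By \eqref{eq:ret}, $\eta^*\ge5/8$ for the horizon
\[
H=(E+1)\,32^{fq}.
\]
With the discount factor $\gamma=1-1/(100H)$ in place of a horizon, $\eta^*\ge0.99\cdot5/8$. In both cases $0.9\,\eta^*>1/2$.

\paragraph{Step 5: running times.}
Since $b\le14m/q+1$, we have $1/g=2^{12}qZ^2\le\mathrm{poly}(m)\,2^{28m/q}$. Thus $f$, $\log H$, and the instance length $N$ are all at most $\mathrm{poly}(m)\,2^{28m/q^2}$. The instance can be written in time $\mathrm{poly}(m)\,2^{O(m/q^2)}$, which is $O(2^{c_0m})$ once $S\ge S_0$ for a large enough $S_0$.

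Take $c=c_0/2000$. An algorithm as in part 1 decides satisfiability by comparing its output with $1/2$. Since $S\le7q$, it runs in time $\mathrm{poly}(m)\,2^{28\cdot49\,cm}=O(2^{c_0m})$. This contradicts ETH.

For part 2, use the same POMDP with $H=E+1$, so that $N=\mathrm{poly}(m)$ even with $H$ in unary. By \eqref{eq:ret}, a satisfiable formula gives $\eta^*\ge(1+g)/2$. An unsatisfiable formula gives $\eta^*\le1/2$. The accuracy $\epsilon=g/4$ separates these cases. An algorithm as in part 2 would therefore decide satisfiability in time $\mathrm{poly}(m)\,2^{28\cdot7\,cm}=O(2^{c_0m})$, again contradicting ETH. \qed

\end{document}
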